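\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,pra]{revtex4-2}

\usepackage{amsthm}
\usepackage{physics}
\usepackage{hyperref}

\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\MC}{MC}
\newcommand{\F}{\mathrm{F}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\id}{\mathbb{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Sample Optimal and Memory Efficient Tomography by Erasure Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Hu, Cervero-Mart\'in, Theil, Man\v{c}inska and Tomamichel showed that a
$d$-dimensional quantum state of rank at most $r$ can be learned from a stream
of essentially optimal length, with a quantum memory that grows only
logarithmically in the inverse accuracy. We give a short, self-contained proof
of this theorem. We view each incoming sample as one more copy of a random
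purification whose purifying half has been erased, and show that a polar
decomposition corrects the erasure. The memory then stays in a symmetric
subspace, which is small and easy to measure. The proof uses no Schur-Weyl
duality, no matrix concentration and no earlier bound on tomography. It also
gives slightly better bounds: $O(dr/\delta)$ samples and $O(dr\ln(2/\delta))$
qubits suffice for infidelity $\delta$, and the trace distance bounds follow by
setting $\delta=\epsilon^2$.
\end{abstract}

\maketitle

\section{Introduction}

In quantum state tomography one receives $n$ copies of an unknown state $\rho$
on $\mathbb{C}^d$, promised to have rank at most $r$, and must output a
classical description of a state $\hat\rho$ that is close to $\rho$ with
probability at least $1-\xi$. Closeness means infidelity at most $\delta$ or
trace distance at most $\epsilon$, and we mark the two cases by the subscripts
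$\F$ and $\T$. Throughout, $d\geq2$, $1\leq r\leq d$ and
$\delta,\epsilon,\xi\in(0,1)$.

The algorithms that use the fewest samples measure all of them jointly, which
seems to require storing all of them. A \emph{streaming} algorithm receives the
samples one at a time and may discard and reuse qubits along the way. As in
Ref.~\cite{Hu}, we count two resources.
\begin{itemize}
\item The \emph{sample complexity} $\SC$ is the number of copies consumed.
\item The \emph{memory complexity} $\MC$ is the largest number of qubits held
at once, including the current sample and all work space for the final
measurement. Classical storage and classical precomputation are not counted.
\end{itemize}

The main theorem of Hu \emph{et al.}~\cite{Hu} is that, for constant $\xi$,
streaming tomography is possible with
\begin{align}
\SC_\F&=O\Big(\frac{dr}{\delta}\ln\frac d\delta\Big),&
\MC_\F&=O\Big(dr\ln\frac d\delta\Big),\label{eq:oldF}\\
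\SC_\T&=O\Big(\frac{dr}{\epsilon^2}\Big),&
\MC_\T&=O\Big(dr\ln\frac d\epsilon\Big).\label{eq:oldT}
\end{align}
We prove this theorem in the same model, with a different and simpler algorithm.
The proof gives the stronger bounds
\begin{align}
\SC_\F&=O\Big(\frac{dr}{\delta}\Big),&
\MC_\F&=O\Big(dr\ln\frac 2\delta\Big),\label{eq:newF}\\
\SC_\T&=O\Big(\frac{dr}{\epsilon^2}\Big),&
\MC_\T&=O\Big(dr\ln\frac 2\epsilon\Big).\label{eq:newT}
\end{align}

The idea is as follows. Suppose the memory holds $k-1$ copies of a random
purification of $\rho$. Together with a new sample, this is the same as $k$
copies with one purifying register erased. On the symmetric subspace, an
operator on that one register has the same matrix elements as its average over
all $k$ purifying registers. The state of $k$ copies commutes with every such
average, because the purification is random. This is exactly the condition under
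which the erasure can be corrected. After $n$ corrections it only remains to
estimate a pure state.

Section~\ref{sec:comparison} relates the argument to earlier work and
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:povm} constructs the
final measurement. Section~\ref{sec:algorithm} gives the correction step and
proves Eqs.~\eqref{eq:newF} and~\eqref{eq:newT}. Section~\ref{sec:discussion}
comments on gate counts and on what is left open.

\section{Comparison with previous work}
\label{sec:comparison}

\begin{table*}[t]
\begin{tabular}{|l|l|l|}
\hline
Step & Hu \emph{et al.}~\cite{Hu} & This work\\
\hline
Absorbing a sample & Clebsch-Gordan transform and Schur sampling &
One polar decomposition\\
Size of the memory & Counting semi-standard Young tableaux &
One binomial coefficient\\
Finite measurement & Operator Chernoff bound, with a failure outcome &
Carath\'eodory's theorem, exact\\
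Infidelity & Schur polynomial estimate of Ref.~\cite{Haah} &
Ratio of two binomial coefficients\\
Trace distance & Second design condition and the bound of Ref.~\cite{OW} &
Set $\delta=\epsilon^2$\\
\hline
\end{tabular}
\caption{The ingredients of the original proof and of the present one.}
\label{tab:proofs}
\end{table*}

\subsection{Fully coherent strategies}

The sample bounds in Eqs.~\eqref{eq:oldF} and~\eqref{eq:oldT} are due to Haah
\emph{et al.}~\cite{Haah} and to O'Donnell and Wright~\cite{OW}. Pelecanos,
Spilecki and Wright~\cite{PSW} removed the logarithm from the first. Matching
lower bounds appear in Refs.~\cite{Yuen,SSW}.

A simpler route starts from the random purification channel of Tang, Wright and
Zhandry~\cite{TWZ}, which turns $\rho^{\otimes n}$ into $n$ copies of one random
purification. Pelecanos, Spilecki, Tang and Wright~\cite{PSTW} followed this
channel by pure state tomography, for instance Hayashi's
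measurement~\cite{Hayashi}, and obtained the sample bound
$O((dr+\ln(1/\xi))/\delta)$. We use their strategy, and this sample bound is
theirs.

The channel itself was simplified by Girardi, Mele and Lami~\cite{GML}, by
Walter and Witteveen~\cite{WW}, and by Lowe and Tan~\cite{LT}. The last of these
works contains the most elementary complete analysis of rank-$r$ tomography that
we know. It avoids the Schur transform, but still uses Schur-Weyl duality in the
form that the commutant of $\{U^{\otimes n}\}$ is spanned by permutations. These
constructions are formulated as channels on all $n$ samples at once, so they do
not by themselves give the memory bounds above.

\subsection{Streaming strategies}

Hu \emph{et al.}~\cite{Hu} compress the samples by streaming Schur
sampling~\cite{CM,CMT}. They then discretize a continuous measurement on an
irreducible representation of $U(d)$, and show separately that the guarantees of
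Refs.~\cite{Haah} and~\cite{OW} survive. One could replace those guarantees by
the newer ones above, but the compression would still need its own argument.

\subsection{Our setup and advantage}

Here a single lemma, Lemma~\ref{lem:step}, does the work of both the random
purification theorem and streaming Schur sampling. Its proof uses only the
invariance of the Haar measure and a polar decomposition.
Table~\ref{tab:proofs} lists what replaces each part of the original proof.

The tools are known. The commutation relation in Lemma~\ref{lem:step} is the
operator algebra form~\cite{BKK} of the Knill-Laflamme conditions~\cite{KL}, and
the recovery map is the transpose channel~\cite{Petz,BK}. Moving a square root
past a state that commutes with it is also the central step of Ref.~\cite{GML}.
Finite versions of the optimal pure state measurement go back to
Refs.~\cite{DBE,HHH}. Our contribution is the observation that a random
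purification can be grown one sample at a time by exact erasure correction, and
the resulting proof of the memory bound. We are not aware of an earlier proof
along these lines. None of the results cited in this section is assumed below.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Distance measures}

For a unit vector $\ket\phi$ we write $\phi=\ketbra{\phi}{\phi}$. The fidelity
of two states is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, their infidelity
is $I=1-F$, and their trace distance is
$T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. We need two textbook
facts~\cite{NC}. The first is that a partial trace does not decrease fidelity,
so that for bipartite pure states
\begin{align}\label{eq:mono}
F(\Tr_B\psi,\Tr_B\phi)\geq|\braket{\phi}{\psi}|^2 .
\end{align}
The second is the Fuchs-van de Graaf inequality $T\leq\sqrt I$.

\subsection{The symmetric subspace}

Let $A=\mathbb{C}^d$ and $B=\mathbb{C}^r$. Let $S_k$ be the space of vectors in
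$(A\otimes B)^{\otimes k}$ fixed by all permutations of the $k$ factors, with
$S_0=\mathbb{C}$, and let $P_k$ be the projector onto $S_k$. For each tuple
$t=(t_1,\dots,t_{dr})$ of nonnegative integers with sum $k$, let $\ket t$ be the
normalized sum of the basis strings in which symbol $j$ occurs $t_j$ times.
These vectors form an orthonormal basis of $S_k$, so
\begin{align}
D_k:=\dim S_k=\binom{k+dr-1}{dr-1}=\prod_{j=1}^{dr-1}\frac{k+j}{j}.
\end{align}
In particular $D_k$ is nondecreasing in $k$, and
\begin{align}
D_{2k}&\leq2^{dr}D_k,\label{eq:double}\\
D_k&\leq\binom{k+dr}{dr}\leq\Big(e+\frac{ek}{dr}\Big)^{dr}.\label{eq:dim}
\end{align}

We also use the standard identity~\cite{Harrow}
\begin{align}\label{eq:sym}
\int\phi^{\otimes k}\,\mathrm{d}\phi=\frac{P_k}{D_k},
\end{align}
where $\ket\phi$ is uniform on the unit sphere of $A\otimes B$. To check it, let
$\ket g$ have independent standard complex Gaussian entries. In multi-index
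notation, the coefficient of $\ket t$ in $\ket g^{\otimes k}$ is
$\sqrt{k!/t!}\,g^t$, and $\mathbb{E}[g^t\bar g^s]$ equals $t!$ if $s=t$ and $0$
otherwise. Hence $\mathbb{E}\ketbra{g}{g}^{\otimes k}=k!\,P_k$. The direction of
$\ket g$ is uniform and independent of its length, so the integral is a multiple
of $P_k$. Its trace is $1$, which fixes the constant.

\section{POVM construction}
\label{sec:povm}

We first construct a version of Hayashi's measurement whose outcome fits in a
small register.

\begin{lemma}\label{lem:povm}
Let $n=2m$ for an integer $m\geq1$, and let $N=D_n^2$. There are unit vectors
$\ket{\phi_1},\dots,\ket{\phi_N}\in A\otimes B$ and an isometry
$W:S_n\to\mathbb{C}^N$ with the following property. For every unit vector
$\ket\psi\in A\otimes B$, measuring $W\ket\psi^{\otimes n}$ in the computational
basis gives an outcome $x$ with
\begin{align}
\Pr\big[\,|\braket{\phi_x}{\psi}|^2<1-\delta\,\big]\leq2^{dr}e^{-\delta m}.
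\end{align}
\end{lemma}

\begin{proof}
The operators $\phi^{\otimes n}$ form a compact subset of the real affine space
of unit-trace Hermitian operators on $S_n$, which has dimension $N-1$. Their
average lies in their convex hull. By Carath\'eodory's theorem it is a convex
combination of $N$ of them:
\begin{align}
\sum_{x=1}^Nw_x\,\phi_x^{\otimes n}=\int\phi^{\otimes n}\,\mathrm{d}\phi .
\end{align}
Tracing out $n-k$ factors and using Eq.~\eqref{eq:sym} gives
\begin{align}\label{eq:design}
\sum_xw_x\,\phi_x^{\otimes k}=\frac{P_k}{D_k}\qquad\text{for all }k\leq n .
\end{align}
By the case $k=n$, the map
$W=\sum_x\sqrt{D_nw_x}\,\ket x\bra{\phi_x}^{\otimes n}$ is an isometry on $S_n$.

Put $f_x=|\braket{\phi_x}{\psi}|^2$. The outcome $x$ has probability
$D_{2m}w_xf_x^{2m}$, and the case $k=m$ of Eq.~\eqref{eq:design} gives
$\sum_xw_xf_x^m=1/D_m$. Therefore
\begin{align}
\sum_{x:\,f_x<1-\delta}D_{2m}w_xf_x^{2m}\leq(1-\delta)^m\frac{D_{2m}}{D_m},
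\end{align}
which is at most $2^{dr}e^{-\delta m}$ by Eq.~\eqref{eq:double}.
\end{proof}

\section{A streaming algorithm by erasure correction}
\label{sec:algorithm}

Since $\rho$ has rank at most $r$, it has a purification
$\ket\psi\in A\otimes B$. This is our only use of the rank. For $U\in U(r)$, the
vector $\ket{\psi_U}=(\id_A\otimes U)\ket\psi$ is again a purification of
$\rho$. Averaging over the Haar measure, define
\begin{align}
\omega_k:=\int\psi_U^{\otimes k}\,\mathrm{d}U .
\end{align}
This is a state on $S_k$, and $\omega_0=1$ does not depend on $\rho$.

\begin{lemma}\label{lem:step}
For every $k\geq1$ there is an isometry
$V_k:S_{k-1}\otimes\mathbb{C}^d\to S_k\otimes\mathbb{C}^d$, depending only on
$k$, $d$ and $r$, such that for every state $\rho$ of rank at most $r$,
\begin{align}
\Tr_{\mathbb{C}^d}\big[V_k(\omega_{k-1}\otimes\rho)V_k^\dagger\big]=\omega_k .
\end{align}
\end{lemma}

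\begin{proof}
\emph{The erasure.} Write $B_1,\dots,B_k$ for the $k$ copies of $B$, and note
that $S_k\subseteq S_{k-1}\otimes A\otimes B_k$. For $1\leq a\leq r$, let
$K_a:S_k\to S_{k-1}\otimes A$ apply $\bra a$ to $B_k$. Set $K_a=0$ for
$r<a\leq d$. These are Kraus operators for the partial trace over $B_k$. Since
$\Tr_B\psi_U=\rho$ for every $U$,
\begin{align}\label{eq:kraus}
\sum_aK_a^\dagger K_a=\id_{S_k},\qquad
\sum_aK_a\omega_kK_a^\dagger=\omega_{k-1}\otimes\rho .
\end{align}

\emph{The commutation relation.} For an operator $X$ on $B$, let
$J(X)=\sum_{l=1}^kX_{B_l}$. This operator preserves $S_k$. For
$\ket u,\ket v\in S_k$, the number $\bra uX_{B_l}\ket v$ does not depend on $l$.
Hence, as operators on $S_k$,
\begin{align}\label{eq:collective}
K_a^\dagger K_b=\frac1k\,J\big(\ketbra{a}{b}\big)\qquad(a,b\leq r).
\end{align}
By Haar invariance, $\omega_k$ commutes with
$(\id_A\otimes e^{i\theta H})^{\otimes k}=e^{i\theta J(H)}$ for all Hermitian
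$H$ and real $\theta$. Differentiating at $\theta=0$ shows that it commutes with
$J(H)$, and by linearity with every $J(X)$. Thus $\omega_k$ commutes with every
$K_a^\dagger K_b$.

\emph{The correction.} Define $K:S_k\otimes\mathbb{C}^d\to S_{k-1}\otimes A$ by
$K=\sum_aK_a\otimes\bra a$. We have just shown that $\omega_k\otimes\id$
commutes with
\begin{align}
K^\dagger K=\sum_{a,b}K_a^\dagger K_b\otimes\ketbra{a}{b},
\end{align}
so it also commutes with $|K|=\sqrt{K^\dagger K}$. The rule
$K\ket v\mapsto|K|\ket v$ preserves norms, and therefore defines an isometry on
the range of $K$. Since $dD_{k-1}\leq dD_k$, it extends to an isometry $V_k$
from all of $S_{k-1}\otimes A$ into $S_k\otimes\mathbb{C}^d$. By construction
$V_kK=|K|$, and $V_k$ does not depend on $\rho$. The second identity in
Eq.~\eqref{eq:kraus} now gives
\begin{align}
V_k(\omega_{k-1}\otimes\rho)V_k^\dagger
&=V_kK(\omega_k\otimes\id)K^\dagger V_k^\dagger\nonumber\\
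&=|K|\,(\omega_k\otimes\id)\,|K|\nonumber\\
&=(\omega_k\otimes\id)\,K^\dagger K .
\end{align}
Tracing out $\mathbb{C}^d$ leaves $\omega_k\sum_aK_a^\dagger K_a=\omega_k$.
\end{proof}

The algorithm applies Lemma~\ref{lem:step} to each sample and
Lemma~\ref{lem:povm} at the end.

\begin{algo}\label{alg:main}
The input is a stream of $n=2m$ copies of $\rho$.
\begin{enumerate}
\item Start the memory in the one-dimensional space $S_0$.
\item For $k=1,\dots,n$, receive a sample, apply $V_k$ to the memory and the
sample, and discard the sample register.
\item Apply $W$ to the memory and measure it in the computational basis. On
outcome $x$, output $\hat\rho=\Tr_B\phi_x$.
\end{enumerate}
\end{algo}

\subsection{Complexity with respect to infidelity}

\begin{theorem}\label{thm:F}
Run Algorithm~\ref{alg:main} with
\begin{align}\label{eq:n}
n=2\left\lceil\frac{dr+\ln(1/\xi)}{\delta}\right\rceil
\end{align}
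samples. Then $\Pr[I(\rho,\hat\rho)\leq\delta]\geq1-\xi$ for every state $\rho$
of rank at most $r$, and the number of qubits held at any time is at most
\begin{align}\label{eq:qubits}
2dr\log_2\Big(e+\frac{en}{dr}\Big)+\log_2d+2 .
\end{align}
For constant $\xi$ this gives $\SC_\F=O(dr/\delta)$ and
$\MC_\F=O(dr\ln(2/\delta))$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step} and induction, the memory is in the state $\omega_n$
after Step~2. Call an outcome $x$ \emph{bad} if $I(\rho,\Tr_B\phi_x)>\delta$. By
Eq.~\eqref{eq:mono}, a bad outcome satisfies
$|\braket{\phi_x}{\psi_U}|^2<1-\delta$ for every $U$. By Lemma~\ref{lem:povm},
Step~3 applied to $\psi_U^{\otimes n}$ gives a bad outcome with probability at
most
\begin{align}\label{eq:fail}
2^{dr}e^{-\delta m}\leq(2/e)^{dr}\,\xi\leq\tfrac34\,\xi .
\end{align}
Averaging over $U$ gives the same bound for $\omega_n$.

For the memory bound, take one register of $\lceil\log_2d\rceil$ qubits for the
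current sample and one of $\lceil2\log_2D_n\rceil$ qubits for the memory.
Identify each $S_k$ with the span of the first $D_k$ basis states of the memory,
and $\mathbb{C}^N$ with the span of the first $N=D_n^2$. The space
$(A\otimes B)^{\otimes k}$ thus appears only in the analysis. Each of
$V_1,\dots,V_n,W$ is now an isometry between two subspaces of the registers on
which it acts, so it extends to a unitary on those registers. No other qubits
are needed, and Eq.~\eqref{eq:dim} gives Eq.~\eqref{eq:qubits}. For constant
$\xi$ we have $n/(dr)=O(1/\delta)$, which gives the last claim.
\end{proof}

\subsection{Complexity with respect to trace norm}

\begin{theorem}\label{thm:T}
Run Algorithm~\ref{alg:main} with $\delta=\epsilon^2$ in Eq.~\eqref{eq:n}. Then
$\Pr[T(\rho,\hat\rho)\leq\epsilon]\geq1-\xi$ for every state $\rho$ of rank at
most $r$. For constant $\xi$ this gives $\SC_\T=O(dr/\epsilon^2)$ and
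$\MC_\T=O(dr\ln(2/\epsilon))$.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:F} with $T\leq\sqrt I$ and
$\ln(2/\epsilon^2)\leq2\ln(2/\epsilon)$.
\end{proof}

This proves Eqs.~\eqref{eq:newF} and~\eqref{eq:newT}. Since $d\geq2$, they imply
Eqs.~\eqref{eq:oldF} and~\eqref{eq:oldT}.

\section{Discussion}
\label{sec:discussion}

The maps $V_k$ and $W$ and the list of estimates depend only on $d$, $r$ and
$n$. Like the discretizing set of Ref.~\cite{Hu}, they are fixed before any
sample arrives and are stored classically.

The bounds also hold over a finite universal gate set. A unitary on $q$ qubits
is a product of $O(4^q)$ CNOT and one-qubit gates on the same
qubits~\cite{SBM}. Each $V_k$ needs to act only on the sample and on
$\lceil\log_2D_n\rceil$ memory qubits, so the algorithm uses
$O(nd^2D_n^2+D_n^4)$ such gates. The Solovay-Kitaev theorem~\cite{NC}
approximates the one-qubit gates with polylogarithmic overhead and no extra
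qubits. If each of the $n+1$ unitaries is implemented, up to a phase, to within
$\xi/(8n+8)$ in operator norm, then the probability of any event changes by at
most $\xi/4$. Eq.~\eqref{eq:fail} leaves room for this.

This gate count is exponential in $dr$, as is that of Ref.~\cite{Hu}. The
algorithm of Ref.~\cite{PSTW} uses polynomially many gates when memory is not
restricted. We have not shown that a polynomial gate count is compatible with
the memory bound in Eq.~\eqref{eq:newF}, nor that this memory bound is the best
possible for a sample-optimal algorithm.

\begin{thebibliography}{99}

\bibitem{Hu}
Y.~Hu, E.~Cervero-Mart\'in, E.~Theil, L.~Man\v{c}inska, and M.~Tomamichel,
Sample optimal and memory efficient quantum state tomography,
arXiv preprint (October 2024).

\bibitem{Haah}
J.~Haah, A.~W. Harrow, Z.~Ji, X.~Wu, and N.~Yu,
Sample-optimal tomography of quantum states,
IEEE Trans. Inf. Theory \textbf{63}, 5628 (2017).

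\bibitem{OW}
R.~O'Donnell and J.~Wright,
Efficient quantum tomography,
in \emph{Proc. 48th ACM STOC} (2016), p.~899.

\bibitem{PSW}
A.~Pelecanos, J.~Spilecki, and J.~Wright,
The debiased Keyl's algorithm: a new unbiased estimator for full state
tomography, arXiv preprint (2025).

\bibitem{Yuen}
H.~Yuen,
An improved sample complexity lower bound for (fidelity) quantum state
tomography, Quantum \textbf{7}, 890 (2023).

\bibitem{SSW}
T.~Scharnhorst, J.~Spilecki, and J.~Wright,
Optimal lower bounds for quantum state tomography, arXiv preprint (2025).

\bibitem{TWZ}
E.~Tang, J.~Wright, and M.~Zhandry,
Conjugate queries can help, arXiv:2510.07622.

\bibitem{PSTW}
A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright,
Mixed state tomography reduces to pure state tomography, arXiv:2511.15806.

\bibitem{Hayashi}
M.~Hayashi,
Asymptotic estimation theory for a finite-dimensional pure state model,
J. Phys. A \textbf{31}, 4633 (1998).

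\bibitem{GML}
F.~Girardi, F.~A. Mele, and L.~Lami,
Random purification channel made simple, arXiv:2511.23451.

\bibitem{WW}
M.~Walter and F.~Witteveen,
A random purification channel for arbitrary symmetries with applications to
fermions and bosons, arXiv:2512.15690.

\bibitem{LT}
A.~Lowe and X.~Tan,
Random dimension reduction and learning symmetric properties of quantum states,
arXiv:2606.23592.

\bibitem{CM}
E.~Cervero and L.~Man\v{c}inska,
Weak Schur sampling with logarithmic quantum memory, arXiv preprint (2023).

\bibitem{CMT}
E.~Cervero-Mart\'in, L.~Man\v{c}inska, and E.~Theil,
A memory and gate efficient algorithm for unitary mixed Schur sampling,
arXiv preprint (2024).

\bibitem{BKK}
C.~B\'eny, A.~Kempf, and D.~W. Kribs,
Generalization of quantum error correction via the Heisenberg picture,
Phys. Rev. Lett. \textbf{98}, 100502 (2007).

\bibitem{KL}
E.~Knill and R.~Laflamme,
Theory of quantum error-correcting codes,
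Phys. Rev. A \textbf{55}, 900 (1997).

\bibitem{Petz}
D.~Petz,
Sufficient subalgebras and the relative entropy of states of a von Neumann
algebra, Commun. Math. Phys. \textbf{105}, 123 (1986).

\bibitem{BK}
H.~Barnum and E.~Knill,
Reversing quantum dynamics with near-optimal quantum and classical fidelity,
J. Math. Phys. \textbf{43}, 2097 (2002).

\bibitem{DBE}
R.~Derka, V.~Bu\v{z}ek, and A.~K. Ekert,
Universal algorithm for optimal estimation of quantum states from finite
ensembles via realizable generalized measurement,
Phys. Rev. Lett. \textbf{80}, 1571 (1998).

\bibitem{HHH}
A.~Hayashi, T.~Hashimoto, and M.~Horibe,
Reexamination of optimal quantum state estimation of pure states,
Phys. Rev. A \textbf{72}, 032325 (2005).

\bibitem{NC}
M.~A. Nielsen and I.~L. Chuang,
\emph{Quantum Computation and Quantum Information}
(Cambridge University Press, 2010).

\bibitem{Harrow}
A.~W. Harrow,
The church of the symmetric subspace, arXiv:1308.6595.

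\bibitem{SBM}
V.~V. Shende, S.~S. Bullock, and I.~L. Markov,
Synthesis of quantum-logic circuits,
IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst. \textbf{25}, 1000 (2006).

\end{thebibliography}

\end{document}
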